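# The optimal global complexity of the modified Levenberg–Marquardt directions for nonlinear equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Ma compute Levenberg–Marquardt (LM) directions with the parameter $\theta\|F\|^\delta+(1-\theta)\|J^TF\|^\delta$, where $\theta\in[0,1]$ and $\delta\in[1,2]$. We determine how fast a method can be if it forms its iterates from arbitrary linear combinations of these directions. The systems have a bounded, Lipschitz continuous Jacobian and unrestricted dimension. The goal is a point of the initial level set with $\|J^TF\|\le\varepsilon$. We prove that the optimal worst-case number of iterations has order
$$\varepsilon^{-2}(\theta+\varepsilon^\delta)^{-3/4},$$
uniformly in $\theta$ and $\delta$. The lower bound holds even if the coefficients are chosen with complete knowledge of $F$. It is attained by adding one line search along the sum of the recent LM directions. Steps along the current direction alone cannot attain it as $\theta+\varepsilon^\delta\to0$ if they satisfy a fixed sufficient decrease condition.

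**Keywords** System of nonlinear equations · Levenberg–Marquardt method · Lower complexity bound · Line search

**Mathematics Subject Classification** 65K05 · 90C30 · 90C60

## 1 Introduction

This paper concerns the system
$$F(x)=0,\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and has at least one zero. We write $\|\cdot\|$ for the Euclidean norm, $J=F'$, $\Phi=\frac12\|F\|^2$ and $g=\nabla\Phi=J^TF$.

Chen and Ma [1] solve (1) by an LM method whose parameter is a convex combination of $\|F\|^\delta$ and $\|g\|^\delta$ with weight $\theta$. Their local convergence orders do not depend on $\theta$, although their experiments favour $\theta=1$. They globalize the method by an Armijo search, but do not bound the number of iterations spent away from a solution.

We ask how far this method can be improved when its directions are kept and the way of combining them is left free. This allows any step sizes, nonmonotone searches, momentum, Anderson extrapolation and exact minimization over all earlier directions. For systems with a bounded Lipschitz Jacobian, we obtain the following sharp worst-case orders for reaching $\|g\|\le\varepsilon$ within the initial level set.

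| | general $\theta,\delta$ | $\theta=0,\ \delta=1$ | $\theta=0,\ \delta=2$ |
|---|---|---|---|
| Best linear combinations of the directions | $\varepsilon^{-2}(\theta+\varepsilon^\delta)^{-3/4}$ | $\varepsilon^{-11/4}$ | $\varepsilon^{-7/2}$ |
| Best step sizes with sufficient decrease | $\varepsilon^{-2}(\theta+\varepsilon^\delta)^{-1}$ | $\varepsilon^{-3}$ | $\varepsilon^{-4}$ |

The first row is the main result, and the second is proved for comparison. For $\theta=0$ the method can therefore be accelerated, but no combination of its directions reaches the order $\varepsilon^{-2}$ of steepest descent.

Section 2 describes the class of methods, the earlier work and the new algorithm. Section 3 proves the upper bound and Sect. 4 the matching lower bound. Section 5 gives the example for the second row, and Sect. 6 concludes.

## 2 The modified Levenberg–Marquardt method

For $\theta\in[0,1]$ and $\delta\in[1,2]$, put
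$$\lambda(x)=\theta\|F(x)\|^\delta+(1-\theta)\|g(x)\|^\delta,\qquad B=J^TJ+\lambda I,\qquad d=-B^{-1}g,\tag{2}$$
with $d=0$ where $g=0$. A subscript $k$ denotes evaluation at $x_k$. We write $\|u\|_x^2=u^TB(x)u$, $\|u\|_k=\|u\|_{x_k}$ and
$$\mu(t)=\theta+(1-\theta)t^\delta .$$
For $\varepsilon\le1$ we have $\frac12(\theta+\varepsilon^\delta)\le\mu(\varepsilon)\le\min\{1,\theta+\varepsilon^\delta\}$.

Rule (2) contains the choices of Yamashita and Fukushima [2], Fan and Yuan [3], Fischer [4], and Ma and Jiang [5]. A version with variable weights was analysed locally by Ahookhosh et al. [6]. The global method [1, Algorithm 2] accepts $x_k+d_k$ if
$$\|F(x_k+d_k)\|\le\tilde\gamma\|F_k\|.\tag{3}$$
Otherwise it moves to the *Armijo point* $\hat x_k=x_k+t_kd_k$, where $t_k$ is the largest $t\in\{1,\tilde\beta,\tilde\beta^2,\dots\}$ with
$$\Phi(x_k+td_k)\le\Phi(x_k)+\tilde\alpha t\,g_k^Td_k.\tag{4}$$

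We call $x$ *$\varepsilon$-stationary* if $\|F(x)\|\le\|F(x_0)\|$ and $\|g(x)\|\le\varepsilon$. A *span method* is any procedure whose iterates satisfy
$$x_{k+1}\in x_0+\operatorname{span}\{d_0,\dots,d_k\}.\tag{5}$$
The coefficients may be random and may depend on all of $F$, and the iterates may leave the level set. We count iterations, that is, LM systems solved. Methods that change rule (2), or reuse an old matrix with a new right-hand side, are not covered by (5).

Ueda and Yamashita [7] and Marumo et al. [8] obtained $O(\varepsilon^{-2})$ bounds by adapting the LM parameter to the observed decrease. Ahookhosh et al. [9] analysed a line search with a parameter of type (2). The constant in their $O(\varepsilon^{-2})$ bound depends on a positive lower bound for that parameter.

The earlier lower bounds known to us have order at most $\varepsilon^{-2}$; see Cartis et al. [10] for particular algorithms. The closest result is due to Yudin and Gasnikov [11]. They prove an $\Omega(\varepsilon^{-2})$ bound for methods that move in the span of all Jacobian rows seen so far. Their class contains both (5) and steepest descent, so it does not distinguish between values of $\theta$.

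The following span method will turn out to be optimal.

---

**Algorithm 1** The modified LM algorithm with accumulated directions

**Require:** $x_0$; $\delta\in[1,2]$; $\theta\in[0,1]$; $\tilde\alpha,\tilde\beta,\tilde\gamma\in(0,1)$. Set $k=0$, and stop whenever $g_k=0$.

1. Start a *cycle*: set $K\leftarrow\lceil\mu(\|g_k\|)^{-1/4}\rceil$, $\nu\leftarrow\|g_k\|^2/\|g_k\|_k$ and $D\leftarrow0$.
2. Compute $d_k$. If (3) holds, set $x_{k+1}\leftarrow x_k+d_k$ and $k\leftarrow k+1$, and go to step 1.
3. Compute the Armijo point $\hat x_k$. Set $D\leftarrow D+d_k$ and $\zeta\leftarrow\nu\|D\|_k/20$.
4. Choose $s\ge0$ such that $x_{k+1}=\hat x_k+sD$ satisfies
$$\Phi(x_{k+1})\le\Phi(\hat x_k)-\tfrac12s\zeta,\qquad g_{k+1}^TD\ge-\zeta.\tag{6}$$
5. Set $k\leftarrow k+1$. Go to step 1 if the cycle has had $K$ iterations, and to step 2 otherwise.

---

Step 4 is a search of Wolfe type. Since $\Phi\ge0$, there is a smallest $s\ge0$ satisfying the second inequality in (6), and this $s$ also satisfies the first.

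Searching along a sum of earlier gradients goes back to Nemirovsky and Yudin [12]. Our analysis separates cycles that stay in a small ball from those that travel far, as is done for restarted accelerated methods [13].

## 3 Convergence rate

**Assumption 1** For a constant $\kappa\ge1$ and all $x,x'\in\mathbb R^n$,
$$\|F(x_0)\|\le\kappa,\qquad\|J(x)\|\le\kappa,\qquad\|J(x)-J(x')\|\le\kappa\|x-x'\|.$$

In this section, $c$ and $C$ denote positive constants that depend only on $\kappa,\tilde\alpha,\tilde\beta,\tilde\gamma$. The residual norms in Algorithm 1 are nonincreasing. Since $\|g\|\le\kappa\|F\|$ and $\delta\le2$, every point with $\|F\|\le2\kappa$ satisfies
$$c\|F\|^2\mu(\|g\|)\le\lambda\le C,\qquad\lambda\ge c\|g\|^2.\tag{7}$$
Moreover, $\|d_k\|_k^2=-g_k^Td_k\le\|F_k\|\|J_kd_k\|$ and $\|B_k\|\le C$. Hence
$$c\|g_k\|\le\|d_k\|_k\le\|F_k\|.\tag{8}$$

**Lemma 2** *Under Assumption 1, if $\|F_k\|\le\kappa$ and $g_k\ne0$, then*
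$$\|F_k\|-\|F(\hat x_k)\|\ge c\,\mu(\|g_k\|)\,\|d_k\|_k^2 .$$

**Proof** Put $r=\|F_k\|$ and $m=\|d_k\|_k^2\le r^2$. For $t\in[0,1]$,
$$\|F_k+tJ_kd_k\|^2\le r^2-2tm+t^2m\le r^2.$$
The linearization error at $x_k+td_k$ is at most $e=\kappa t^2m/(2\lambda_k)$. Thus
$$\Phi(x_k+td_k)\le\Phi(x_k)-tm+\tfrac12t^2m+re+\tfrac12e^2.$$
If $t\le(1-\tilde\alpha)\min\{1,\lambda_k/(2\kappa r)\}$, then $re\le(1-\tilde\alpha)tm/4$ and $e\le r$, so (4) holds. By (7),
$$t_k\ge c\min\{1,\lambda_k/r\}\ge c\,r\mu(\|g_k\|).$$
Finally, $r-\|F(\hat x_k)\|\ge(\Phi(x_k)-\Phi(\hat x_k))/r\ge\tilde\alpha t_km/r$. □

The matrix $B$ changes within a cycle. The next lemma controls this change.

**Lemma 3** *Under Assumption 1, there are $c_1,C_1>0$, depending only on $\kappa$, with $c_1C_1\le1/10$ and the following property. Let $\|F_k\|\le\kappa$ and $g_k\neq0$, and let $x,x'$ lie within distance $c_1\|g_k\|$ of $x_k$. Then*
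$$\|g(x)-g_k\|\le\tfrac12\|g_k\|,\qquad\lambda(x)\ge\tfrac14\lambda_k,\qquad\|u\|_{x'}\le e^{C_1\|x-x'\|/\|g_k\|}\|u\|_x\quad\text{for all }u.$$

**Proof** On the ball of radius $\|g_k\|/(6\kappa^2)$ about $x_k$ we have $\|F(x)-F_k\|\le\|F_k\|/2$, and $g$ is $3\kappa^2$-Lipschitz there. This gives the first two inequalities. It also shows that $\log\|F\|$ and $\log\|g\|$, and hence $\log\lambda$, are $(C/\|g_k\|)$-Lipschitz on this ball.

By (7), $\|u\|\le C\|u\|_x/\|g_k\|$. With $t=\|x-x'\|/\|g_k\|$, it follows that
$$\|u\|_{x'}\le\big(\|J(x)u\|^2+\lambda(x')\|u\|^2\big)^{1/2}+\kappa\|x-x'\|\|u\|\le(e^{Ct}+Ct)\|u\|_x\le e^{C_1t}\|u\|_x.$$
Take $c_1=\min\{1/(6\kappa^2),1/(10C_1)\}$. □

**Lemma 4** *Under Assumption 1, a completed cycle that starts at $x_k$ lowers $\|F\|$ by at least $c\,\mu(\|g_k\|)^{1/2}\|g_k\|^2$.*

**Proof** Renumber so that the cycle starts at $x_0$, and put $\mu_0=\mu(\|g_0\|)$. If the cycle ends through (3), the decrease is at least $(1-\tilde\gamma)\|F_0\|\ge c\|g_0\|$. This suffices because $\mu_0$ and $\|g_0\|$ are bounded.

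Otherwise the cycle has $K$ iterations. Note that $\nu\ge c\|g_0\|$, and set
$$D_j=d_0+\dots+d_j,\qquad\ell_j=\|\hat x_j-x_j\|+\|x_{j+1}-\hat x_j\|.$$

*Case 1: $\sum_{j<K}\ell_j>c_1\|g_0\|$.* Let $i$ be the first index with $\sum_{j\le i}\ell_j>c_1\|g_0\|$. Lemma 3 applies to $x_0,\dots,x_i$. Using (4), (6), (8) and $\|u\|_j\ge\sqrt{\lambda_j}\|u\|$, we get for $j\le i$
$$\Phi(x_j)-\Phi(x_{j+1})\ge\min\{\tilde\alpha\|d_j\|_j,\nu/40\}\sqrt{\lambda_j}\,\ell_j\ge c\|g_0\|\sqrt{\lambda_0}\,\ell_j.$$
Summing and using (7), we see that $\Phi$ decreases by at least $c\|F_0\|\sqrt{\mu_0}\|g_0\|^2$. Division by $\|F_0\|$ gives the claim.

*Case 2: $\sum_{j<K}\ell_j\le c_1\|g_0\|$.* Now Lemma 3 applies to the whole cycle. The numbers $\rho_j=C_1\|x_{j+1}-x_j\|/\|g_0\|$ have sum at most $1/10$, and
$$|u^T(B_{j+1}-B_j)u'|\le(e^{2\rho_j}-1)\|u\|_j\|u'\|_j\quad\text{for all }u,u'.$$
Let $M=\max_{j<K}\|D_j\|_j$. Since $g_j=-B_jd_j$, summation by parts gives
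$$\frac K2\|g_0\|^2\le\sum_{j<K}g_0^Tg_j=-g_0^TB_{K-1}D_{K-1}+\sum_{j<K-1}g_0^T(B_{j+1}-B_j)D_j\le e^{3/10}\|g_0\|_0M.$$
Therefore $M\ge K\nu/4$.

On the other hand, (6) gives $d_{j+1}^TB_{j+1}D_j=-g_{j+1}^TD_j\le\nu M/20$. Hence
$$\|D_{j+1}\|_{j+1}^2\le e^{2\rho_j}\|D_j\|_j^2+\frac{\nu M}{10}+\|d_{j+1}\|_{j+1}^2.$$
Iterating this inequality and using $e^{1/5}<5/4$, we obtain
$$M^2\le\frac{K\nu M}8+\frac54\sum_{j<K}\|d_j\|_j^2\le\frac{M^2}2+\frac54\sum_{j<K}\|d_j\|_j^2.$$
Thus $\sum_{j<K}\|d_j\|_j^2\ge K^2\nu^2/40$. Since $\mu(\|g_j\|)\ge\mu_0/4$, Lemma 2 shows that $\|F\|$ decreases by at least $c\mu_0K^2\|g_0\|^2\ge c\sqrt{\mu_0}\|g_0\|^2$. □

**Theorem 5** *Under Assumption 1, for every $\varepsilon\in(0,1]$, Algorithm 1 reaches an $\varepsilon$-stationary point within $C\varepsilon^{-2}\mu(\varepsilon)^{-3/4}$ iterations. The constant $C$ does not depend on $n,\theta,\delta$ or $\varepsilon$.*

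**Proof** Consider the cycles that start before the first $\varepsilon$-stationary iterate. Each has at most $2\mu(\varepsilon)^{-1/4}$ iterations. By Lemma 4, each except possibly the last lowers $\|F\|$ by at least $c\mu(\varepsilon)^{1/2}\varepsilon^2$. The total decrease is at most $\kappa$. □

**Remark 1** Before an $\varepsilon$-stationary point is reached, each iteration needs only $O(\log(2/\varepsilon))$ evaluations of $\Phi$ and of its directional derivative. For step 3 this follows from $t_k\ge c\varepsilon^3$.

If $s=0$ fails in step 4, bisect $[0,4\Phi(\hat x_k)/\zeta]$. Keep a left end that satisfies only the first condition in (6), and a right end that violates it. The slope varies by at least $\zeta/2$ on such an interval, and $\zeta/\|D\|\ge c\varepsilon^2$. The corresponding segment in $\mathbb R^n$ therefore has length at least $c\varepsilon^2$, while its initial length is at most $C\varepsilon^{-2}$.

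**Remark 2** Algorithm 1 uses neither $\kappa$ nor $\varepsilon$. Once all unit steps pass (3), it coincides with the unit-step method analysed in [1].

## 4 A lower bound for all span methods

We construct a system for which the LM directions are tangent to a subspace, although the gradient has a large component normal to it. Within the subspace, each iteration makes only one new coordinate available.

For a real number $K\ge1$ and $u\in\mathbb R^N$, define
$$W(u)=\frac{K^2}2\sum_{j=1}^N(u_j-u_{j-1})^2+\sum_{j=1}^N\Upsilon(u_j),\qquad u_0:=1,$$
where
$$\Upsilon(t)=\begin{cases}\frac14-\frac12t|t|,&t\le\frac12,\\[2pt] \frac12(1-t)^2,&t\ge\frac12.\end{cases}$$
Then $\Upsilon(t)\ge(1-t)^2/6$, and $\psi(t):=-\Upsilon'(t)=\min\{|t|,1-t\}$ is 1-Lipschitz. Let $A$ be the symmetric matrix with $z^TAz=K^2\sum_{j=1}^N(z_j-z_{j-1})^2$, where $z_0:=0$, and put $P=(I+A)^{-1}$. With $\psi$ acting componentwise,
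$$\nabla W(u)=A(u-\mathbf 1)-\psi(u),\qquad\|A\|\le4K^2,\qquad\|P\|\le1,\qquad\|PA\|\le1.$$

The function $W$ is a piecewise quadratic variant of the chain of Carmon et al. [14], who bounded its gradient from below. We need such a bound after the gradient has been smoothed by $P$.

**Lemma 6** *If $u$ has at least $K$ zero entries, then $\|P\nabla W(u)\|>\sqrt K/100$.*

**Proof** We begin with two observations. First, if $z=Pb$, then
$$z_j^2=\sum_{i\le j}(z_i^2-z_{i-1}^2)\le\frac2K\|z\|\sqrt{z^TAz}\le\frac{z^T(I+A)z}K\le\frac{\|b\|^2}K.$$
Hence $\|Pb\|_\infty\le\|b\|/\sqrt K$. Second, for any $u$ and $r=P\nabla W(u)$,
$$\nabla W(u-r)=r+\psi(u)-\psi(u-r),\qquad\text{so}\qquad|\partial_jW(u-r)|\le2|r_j|.$$

Suppose that $\|r\|\le\sqrt K/100$. Put $r'=P\nabla W(u-r)$ and $\bar u=u-r-r'$. The two observations give
$$\|r'\|\le2\|r\|,\qquad\|r'\|_\infty\le\tfrac1{50},\qquad\|\nabla W(\bar u)\|_\infty\le\rho:=\tfrac1{25}.$$
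Since $\|\bar u-u\|\le0.03\sqrt K$, some entry of $\bar u$ is at most $0.03$.

Set $\bar u_0=1$, $\Delta_j=\bar u_{j-1}-\bar u_j$ and $\Delta_{N+1}=0$, so that
$$\partial_jW(\bar u)=K^2(\Delta_{j+1}-\Delta_j)-\psi(\bar u_j).$$
Let $i$ be the first index with $\bar u_i\le1/2$, and let $l\ge i$ be the first index with $\Delta_{l+1}\le0$. For $i\le j\le l$ we have $\Delta_j>0$ and $\bar u_j\le1/2$. Therefore
$$K^2(\Delta_{j+1}-\Delta_j)\ge|\bar u_j|-\rho.\tag{9}$$
Taking $j=l$ shows that $|\bar u_l|\le\rho$.

Inequality (9) remains true when $\Delta_{l+1}$ is replaced by $0$. After this replacement, multiply it by $\Delta_j+\Delta_{j+1}$ and sum over $j$:
$$-K^2\Delta_i^2\ge\sum_{j=i}^{l-1}(|\bar u_j|+|\bar u_{j+1}|)\Delta_{j+1}-\rho\big(\Delta_i+2(\bar u_i-\bar u_l)\big).$$
The sum on the right is at least $\bar u_i^2-\bar u_l^2$. Since $K\ge1$, it follows that
$$(\Delta_i-\rho/2)^2+(\bar u_i-\rho)^2\le\tfrac{17}4\rho^2.$$
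Thus $\bar u_{i-1}=\Delta_i+\bar u_i<5\rho<1/2$, contrary to the choice of $i$. □

Fix $\theta$, $\delta$ and $0<\varepsilon\le10^{-6}$. Set
$$K=\mu(\varepsilon)^{-1/4},\qquad\sigma=K^{-2},\qquad h=\frac{10^5\varepsilon}{\sqrt K},\qquad N=\lfloor K^2/h^2\rfloor,\qquad f(y)=\sigma h^2W(y/h).$$
Then $f\ge0$ and $f(0)\le h^2/2+1/4\le1$. The gradient $\nabla f$ is 5-Lipschitz, so $\|\nabla f\|^2\le10f$. The smoothed gradient $P\nabla f$ is $2\sigma$-Lipschitz. Define
$$\phi=2-\frac1{1+f}\in[1,2),\qquad p=\nabla\phi=\frac{\nabla f}{(1+f)^2},\qquad a(y)=\frac{8\phi(y)}{(1+\sigma^2\|y\|^2)^2}\in(0,16).$$
Let a dot denote differentiation along a line traversed at unit speed. Since $2|\dot f|/(1+f)\le4$, we have almost everywhere on the line
$$\|p\|\le2,\qquad\|\dot p\|\le13,\qquad\|P\dot p\|\le2\sigma+4\|p\|,\qquad|\dot a|\le4a.\tag{10}$$

The next lemma defines the normal component $q$ of the gradient. The definition is implicit because the parameter (2) itself depends on $q$.

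**Lemma 7** *For each $y\in\mathbb R^N$ there is a unique $q=q(y)\in\mathbb R^N$ with*
$$(a\sigma^2+\lambda)q=a\sigma Pp,\qquad\lambda=\theta(2\phi)^{\delta/2}+(1-\theta)(\|p\|^2+\|q\|^2)^{\delta/2}.\tag{11}$$
*The map $q$ is 53-Lipschitz, and $\|q\|\le4$.*

**Proof** As a function of $q$, the expression $(a\sigma^2+\lambda)q$ is the gradient of a strongly convex function. Hence (11) has a unique solution. The expression is also $C^1$ in $(a,\phi,p,q)$. By the implicit function theorem, $q$ is a $C^1$ function of $(a,\phi,p)$, and so it is locally Lipschitz in $y$.

We have $\lambda\ge\min\{1,\|p\|^2\}\ge\|p\|^2/4$. Therefore
$$a\sigma\|p\|\le2a\sigma\sqrt\lambda\le\sqrt a\,(a\sigma^2+\lambda)\le4(a\sigma^2+\lambda),\tag{12}$$
which gives $\|q\|\le4$.

Differentiating (11) along a line gives, almost everywhere,
$$(a\sigma^2+\lambda)\dot q+\dot\lambda q=a\sigma P\dot p+(\dot a/a)\lambda q.\tag{13}$$
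Here, with $\Gamma^2=\|p\|^2+\|q\|^2$,
$$\dot\lambda q=\theta\delta(2\phi)^{\delta/2-1}\dot\phi\,q+(1-\theta)\delta\Gamma^{\delta-2}(p^T\dot p+q^T\dot q)\,q,$$
and this term is read as zero when $\Gamma=0$. Take the inner product of (13) with $\dot q$ and drop the nonnegative multiple of $(q^T\dot q)^2$. Using $\|p\|\|q\|\le\Gamma^2/2$, (10) and (12), we find
$$(a\sigma^2+\lambda)\|\dot q\|\le a\sigma(2\sigma+4\|p\|)+\lambda\big(4\|q\|+|\dot\phi|\|q\|+\|\dot p\|\big)\le53(a\sigma^2+\lambda).\qquad\square$$

We now extend these data to the whole space. Whitney extension was used to build counterexamples for the Gauss–Newton method by Mascarenhas [15]. We need its dimension-free form, due to Wells [16]; see also [17].

> *Let $S\subset\mathbb R^n$, and let $\phi:S\to\mathbb R$ and $G:S\to\mathbb R^n$ satisfy*
> $$\|G(x)-G(x')\|\le L\|x-x'\|,\qquad|\phi(x')-\phi(x)-G(x)^T(x'-x)|\le L\|x-x'\|^2$$
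> *for all $x,x'\in S$. Then there is $E\in C^1(\mathbb R^n)$ with $E=\phi$ and $\nabla E=G$ on $S$, such that $\nabla E$ is $C_0L$-Lipschitz. The constant $C_0$ is absolute.*

**Lemma 8** *Let $S=\mathbb R^N\times\{0\}\subset\mathbb R^{2N}$. There is a map $F:\mathbb R^{2N}\to\mathbb R^{2N}$ that has a nonsingular zero and satisfies Assumption 1 with $x_0=0$ and an absolute constant $\kappa_0$. At every point $(y,0)\in S$ it satisfies*
$$\Phi=\phi,\qquad g=(p,q),\qquad d=-\frac{(p,0)}{a\sigma^2+\lambda+\|p\|^2/(2\phi)}.\tag{14}$$

**Proof** Apply the extension theorem on $S$ to $\phi$ and $G=(p,q)$. The first hypothesis follows from (10) and Lemma 7. The second follows from (10), since $q$ does not enter it when $x'-x\in S$. Thus $\nabla E$ has an absolute Lipschitz constant, and $\|\nabla E\|\le6$ on $S$.

Write $x=(y,w)$. There is an absolute $r_0>0$ such that, for $\|w\|\le r_0$, we have $\|\nabla E\|\le7$ and $|E(y,w)-\phi(y)|\le1/2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Put
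$$\Psi=1+\chi(\|w\|/r_0)(E-1)\in[1/2,5/2].$$
Let $\omega(z)=(2z,1-\|z\|^2)/(1+\|z\|^2)$ be the inverse stereographic projection. Its first two derivatives have absolute bounds, and
$$\|\omega\|=1,\qquad\omega^T\omega'=0,\qquad\omega'^T\omega'=4(1+\|z\|^2)^{-2}I.$$
Define
$$F^0(y,w)=\big(\sqrt{2\Psi(y,w)}\;\omega(\sigma y+Pw),\ 0\big)\in\mathbb R^{N+1}\times\mathbb R^{N-1}.$$
The map $F^0$, its Jacobian and the Lipschitz constant of its Jacobian all have absolute bounds. Choose $x_*$ at distance $2$ from $S$ and put
$$F(x)=F^0(x)+\chi(\|x-x_*\|)\big(x-x_*-F^0(x)\big).\tag{15}$$
Then $F$ has absolute bounds of the same kind. It equals $F^0$ near $S$ and $x-x_*$ near $x_*$.

At $(y,0)$ we have $\Phi=\phi$ and $g=\nabla\Psi=(p,q)$. Hence the parameter (2) is the number $\lambda$ in (11). The properties of $\omega$ give
$$J^TJ=a\begin{pmatrix}\sigma^2I&\sigma P\\ \sigma P&P^2\end{pmatrix}+\frac{gg^T}{2\phi}.$$
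By (11),
$$B\binom p0=\binom{(a\sigma^2+\lambda)p}{a\sigma Pp}+\frac{\|p\|^2}{2\phi}\,g=\Big(a\sigma^2+\lambda+\frac{\|p\|^2}{2\phi}\Big)g.$$
This proves (14) when $g\ne0$. When $g=0$, both $d$ and $p$ vanish. □

We can now prove the main theorem.

**Theorem 9** *There are absolute constants $\kappa_0,c_0>0$ with the following property. For every $\theta\in[0,1]$, $\delta\in[1,2]$ and $\varepsilon\in(0,10^{-6}]$, there are a system (1) and a starting point such that:*

(a) *Assumption 1 holds with $\kappa_0$, the system has a nonsingular solution, and $n\le\varepsilon^{-2}\mu(\varepsilon)^{-3/4}$;*

(b) *no sequence satisfying (5) has an $\varepsilon$-stationary iterate $x_k$ with*
$$k\le c_0\,\varepsilon^{-2}\mu(\varepsilon)^{-3/4}.$$

**Proof** Take the system of Lemma 8 and $x_0=0$. Part (a) holds because $K^2/h^2=10^{-10}\varepsilon^{-2}\mu(\varepsilon)^{-3/4}$.

Since $\psi(0)=0$, if $y$ is supported on the first $k$ coordinates, then $p(y)$ is supported on the first $k+1$. By (5), (14) and induction, $x_k=(y,0)$ with $y$ supported on the first $k$ coordinates.

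Suppose that $k\le N-K$ and that $x_k$ is $\varepsilon$-stationary. Then $f(y)\le f(0)\le1$. Since $f(y)\ge\sigma\|y-h\mathbf 1\|^2/6$ and $h\sqrt N\le K$, we get $\sigma\|y\|\le4$. Hence $a\ge8/289$. Lemma 6 gives
$$\|Pp\|\ge\tfrac14\|P\nabla f(y)\|\ge\frac{\sigma h\sqrt K}{400}=250\,\sigma\varepsilon.$$
Also $\lambda\le4\theta+(1-\theta)\varepsilon^\delta\le4\sigma^2$. It now follows from (11) that
$$\|g_k\|\ge\|q\|\ge\frac a{a+4}\,250\,\varepsilon\ge\frac{250}{146}\,\varepsilon>\varepsilon,$$
a contradiction. Finally, $K^2/h^2\ge100K$, so $N-K\ge K^2/(2h^2)$. □

**Remark 3** For every fixed $\kappa\ge\kappa_0$, Theorems 5 and 9 match up to a constant factor. In particular, for fixed $\theta$ and $\delta$, a span method with worst-case complexity $O(\varepsilon^{-2})$ exists if and only if $\theta>0$.

**Remark 4** At $x_*$, the hard system satisfies the error bound and the continuity condition of [1, Assumption 1] with the best exponents $\gamma=v=1$. Those local hypotheses therefore do not remove the lower bound.

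## 5 An example for line search

We show that step 4 of Algorithm 1 cannot be replaced by a better choice among the steps
$$x_{k+1}=x_k+t_kd_k,\qquad t_k\ge0,\qquad\Phi(x_{k+1})\le\Phi(x_k)+\alpha t_kg_k^Td_k.\tag{16}$$
By (8), every step of [1, Algorithm 2] satisfies (16) with $\alpha=\min\{\tilde\alpha,(1-\tilde\gamma^2)/2\}$. By Lemma 2, (3) and (8), each of its steps lowers $\|F\|$ by at least $c\mu(\|g_k\|)\|g_k\|^2$. Under Assumption 1 it therefore needs $O(\varepsilon^{-2}\mu(\varepsilon)^{-1})$ iterations.

**Theorem 10** *For each $\alpha\in(0,1)$ there are $\kappa,c>0$ with the following property. For every $\theta\in[0,1]$, $\delta\in[1,2]$ and $\varepsilon\in(0,1/10]$, there are a system with a nonsingular solution and a starting point, satisfying Assumption 1, such that every sequence (16) has $\|g_k\|>\varepsilon$ for all $k\le c\,\varepsilon^{-2}\mu(\varepsilon)^{-1}$.*

**Proof** *Construction.* Put $\eta=\varepsilon\sqrt{\mu(\varepsilon)}$ and $N=\lceil\eta^{-2}\rceil$. Let $R\ge1$, to be chosen below, depend only on $\alpha$. For $y=(y^0,\dots,y^N)$, let $H(y)=\|y\|^2/2$ if $\|y\|\le R$, and $H(y)=R\|y\|-R^2/2$ otherwise.

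Fix a smooth $\varphi:\mathbb R\to[0,1]$ with $|\varphi'|\le3$ that equals $1$ on $[-1/2,1/2]$ and $0$ outside $(-1,1)$. Define
$$V(z,y)=-14z+H(y)-\sum_{j=0}^N\varphi(z-j)\sin y^j.$$
At most two terms of the sum are active for each $z$. Hence $\nabla V$ is bounded and Lipschitz, with constants depending only on $R$, and $-20\le\partial_zV\le-8$.

Fix a smooth, nondecreasing, 1-Lipschitz function $\Theta:\mathbb R\to[1/2,3/2]$ with bounded second derivative and $\Theta(t)=1+t$ for $|t|\le1/4$. For $x=(\xi,\eta z,\eta y)$, put
$$U(x)=-\varepsilon\xi+\eta^2V(z,y),\qquad F^0(x)=\sqrt{2\Theta(U(x))}\,(\cos b\xi,\sin b\xi,0,\dots,0).$$
We have $\|\nabla U\|\le C\varepsilon$ with $C$ depending only on $R$. So we can choose $b$, depending only on $R$, such that the parameter (2) of $F^0$ satisfies $\lambda\le b^2\mu(\varepsilon)$ everywhere. Insert a solution at $x_*=(-2,0,0)$ by (15), and start at $x_0=0$. Assumption 1 holds with $\kappa$ depending only on $R$.

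*The iteration.* Where $\xi\ge0$ and $|U|\le1/4$, we have $g=(-\varepsilon,\eta\nabla V)$, so $\|g\|>\varepsilon$. There
$$J^TJ=2\Phi b^2e_1e_1^T+\frac{gg^T}{2\Phi},$$
so $d$ is a positive multiple of $-(2\Phi b^2e_1e_1^T+\lambda I)^{-1}g$. A step (16) from such a point thus has the form
$$(z_{k+1},y_{k+1})=(z_k,y_k)-\tau_k\nabla V(z_k,y_k),\qquad0\le\varepsilon(\xi_{k+1}-\xi_k)\le\eta^2\tau_k,\tag{17}$$
with $\tau_k\ge0$.

We show by induction, for $k\le\eta^{-2}/(4000R)$, that $\xi_k\ge0$, $-1/4\le U(x_k)\le0$, $\|y_k\|\le R$, and $\tau_i\le3R$ for all $i<k$. This proves the theorem. The claim holds for $k=0$. Assume it up to $k$, where $k+1\le\eta^{-2}/(4000R)$, and put $G=\nabla_yV(z_k,y_k)$.

*A lower bound for $G$.* We have $0\le z_k\le60Rk\le N$. Let $j$ be an integer nearest to $z_k$, and let $i$ be the first index with $z_i>j-1$. Then $y_i^j=0$ and
$$\sum_{l=i}^{k-1}\tau_l\le\frac{z_k-z_i}8\le\frac3{16}.$$
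Each of these steps increases $|y^j|$ by at most $\tau_l$, so $|y_k^j|\le3/16$. Hence
$$\|G\|\ge\cos\tfrac3{16}-\tfrac3{16}>\tfrac34,\qquad\tau_k\le\tfrac43(\|y_k\|+\|y_{k+1}\|).\tag{18}$$

*A bound for the step.* Because $\Theta$ is nondecreasing and 1-Lipschitz, (16) implies $U(x_{k+1})-U(x_k)\le-\alpha\eta^2\tau_k\|G\|^2$. The sum in $V$ is 6-Lipschitz in $z$ and 2-Lipschitz in $y$. Together with (17), this yields
$$H(y_{k+1})-H(y_k)\le\tau_k\big(401+2\|G\|-\alpha\|G\|^2\big).$$
If the bracket is nonpositive, then $\|y_{k+1}\|\le\|y_k\|\le R$. Otherwise $\|G\|$, and with it $\|y_k\|\le\|G\|+2$, is bounded in terms of $\alpha$. Then (18) gives $H(y_{k+1})\le C_\alpha(1+\|y_{k+1}\|)$, where $C_\alpha\ge1$ does not depend on $R$.

Choose $R=4C_\alpha$. Since $H(y)\ge R\|y\|/2$ for $\|y\|>R$, we get $\|y_{k+1}\|\le R$ in this case too. By (18), $\tau_k\le3R$. Finally,
$$0\ge U(x_{k+1})\ge-\eta^2\Big(281\sum_{i\le k}\tau_i+2\Big)\ge-\frac{843}{4000}-\frac2{100}>-\frac14,$$
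which completes the induction. □

## 6 Conclusion

For systems with a bounded Lipschitz Jacobian and unrestricted dimension, the best method built from linear combinations of the directions (2) needs $\Theta(\varepsilon^{-2}(\theta+\varepsilon^\delta)^{-3/4})$ iterations in the worst case to reach an $\varepsilon$-stationary point. One extra line search attains this order. Compared with the algorithm of [1], it saves a factor of order $(\theta+\varepsilon^\delta)^{-1/4}$, and no span method saves more.

We have not determined the optimal order in fixed dimension, or when the Jacobian is only Hölder continuous. For steps along $d_k$ alone with no decrease condition, the optimal exponent of $(\theta+\varepsilon^\delta)^{-1}$ lies between $3/4$ and $1$, and its value remains open.
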